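\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\mes}{\mathbf m}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A contact condition for null controllability]{A boundary contact condition for the null controllability of stochastic heat equations with dynamic boundary conditions}
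\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a stochastic heat equation with dynamic boundary conditions and surface diffusion, controlled by a single drift force, when the bulk and surface noise coefficients may differ. Suppose that the boundary is analytic and that the control region has the interior cone property. We prove that the system is null controllable for all bounded adapted coefficients that are uniformly analytic in space if and only if the closure of the control region meets every connected component of the boundary. One contact point per component is enough, and the control may be confined to any time set of positive measure. Contact is necessary on every smooth domain, already for constant coefficients with unequal noise intensities. For such coefficients the obstruction is pathwise. If the initial surface state is nonzero on an untouched component, then, under any adapted control of almost surely finite energy, the state almost surely never vanishes.
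\end{abstract}

\maketitle

\section{Introduction and main results}

Let $T>0$, and let $G\subset\R^N$, $N\ge2$, be a bounded connected open set whose smooth boundary $\Gamma$ has connected components $\Gamma_1,\dots,\Gamma_m$. The control acts in a nonempty open set $G_0\subset G$, during a measurable set $E\subset(0,T)$ of Lebesgue measure $\mes(E)>0$. We write $\chi_D$ for the indicator of a set $D$, and $c,C$ for positive constants whose values may vary.

A real Brownian motion $W$ is given on a complete probability space $(\Omega,\F,\PP)$, and $\{\F_t\}$ is its augmented natural filtration. In particular, initial states are deterministic. The subscript $\F$ on a space of processes indicates progressive measurability. The state spaces are
$$\LL=L^2(G)\times L^2(\Gamma),\qquad \HH^k=\{(v,v_\Gamma)\in H^k(G)\times H^k(\Gamma):\ v_\Gamma=v|_\Gamma\},\quad k=1,2.$$
We regard their elements as functions on $\overline G$, equipped with the measure $dx+d\sigma$. The norm and inner product of $\LL$ are $|\cdot|$ and $(\cdot,\cdot)$, and $\|\cdot\|$ is the operator norm.

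We consider the system
\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=[a_1y+\chi_E\chi_{G_0}u]\,dt+a_2y\,dW&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+b_2y_\Gamma\,dW&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma&\text{on }(0,T)\times\Gamma,\\
(y,y_\Gamma)|_{t=0}=Y_0=(y_0,y_{\Gamma,0})\in\LL.
\end{cases}
\end{equation}
Here $\nu$ is the outer unit normal and $\Delta_\Gamma$ is the Laplace--Beltrami operator. The coefficients $a_1,a_2$ (in $G$) and $b_1,b_2$ (on $\Gamma$) are real, bounded and progressively measurable functions of $(t,\omega,x)$. We put $Y=(y,y_\Gamma)$ and use the following notions.
\begin{enumerate}[1.]
\item The system is \emph{null controllable} at time $T$ if each $Y_0\in\LL$ admits a control $u\in L^2_\F(0,T;L^2(G))$ with $Y(T)=0$ a.s.
\item It is \emph{approximately controllable} at time $T$ if, for each $Y_0$, the states $Y(T)$ produced by such controls are dense in $L^2_{\F_T}(\Omega;\LL)$.
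\end{enumerate}

Boulite, Elgrou, Maniar and Oukdach \cite{BEMO} proved null controllability from every $G_0$ when the coefficients are independent of $x$ and satisfy $a_1=b_1$, $a_2=b_2$. They noted that their method requires these equalities, and they posed the general system \eqref{sys} as an open problem. We show that for unequal noises the answer depends on the position of $G_0$. Our positive results use the following assumption.
\begin{itemize}
\item[(A)] $\Gamma$ is real analytic. Moreover, there are $R,M_0>0$ such that, for a.e.\ $(t,\omega)$, the functions $a_1,a_2$ extend holomorphically to $\{x\in\mathbb C^N:\dist(x,G)<R\}$, the functions $b_1,b_2$ extend holomorphically to $\{x\in\mathbb C^N:\dist(x,\Gamma)<R\}$, and the extensions are bounded by $M_0$.
\end{itemize}
No relation between bulk and surface coefficients is imposed, and no regularity in $t$. We say that $G_0$ has the \emph{cone property} if each point of $\overline{G_0}$ is the vertex of an open truncated cone contained in $G_0$. All bounded Lipschitz open sets have it.

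\begin{thm}\label{main}
Let $\Gamma$ be real analytic and let $G_0$ have the cone property. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\overline{G_0}\cap\Gamma_i\ne\emptyset$ for $i=1,\dots,m$.
\item System \eqref{sys} is null controllable for all $T>0$, all $E$ with $\mes(E)>0$, and all coefficients satisfying {\rm(A)}.
\item System \eqref{sys} is null controllable for some $T$, some $E$, and some coefficients that are independent of $x$ and satisfy $\operatorname{ess\,inf}|b_2-a_2|>0$.
\end{enumerate}
\end{thm}

Each half of this equivalence holds in a stronger form. For sufficiency, $G_0$ may approach the boundary through exponentially thin cusps.
\begin{itemize}
\item[(C)] There are $\gamma\in(0,1/2)$ and continuous paths $x_i:(0,1]\to G_0$, $1\le i\le m$, such that $\dist(x_i(s),\Gamma_i)\to0$ as $s\to0$ and, for all small $s$,
$$B\big(x_i(s),\exp(-\dist(x_i(s),\Gamma)^{-\gamma})\big)\subset G_0 .$$
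\end{itemize}

\begin{thm}\label{pos}
Assume {\rm(A)} and {\rm(C)}. For every $T>0$ and every $E$ with $\mes(E)>0$, system \eqref{sys} is null controllable, with a control such that
$$|u|_{L^\infty_\F(0,T;L^2(\Omega;L^2(G)))}\le C|Y_0|.$$
If $\mes(E\cap(s,T))>0$ for all $s<T$, it is also approximately controllable.
\end{thm}

For necessity, neither analyticity nor the cone property is needed.

\begin{thm}\label{neg}
Let $\Gamma$ be smooth and $\overline{G_0}\cap\Gamma_1=\emptyset$. Suppose that $a_1,a_2$ are independent of $x$ in a fixed neighborhood of $\Gamma_1$, and that $b_1,b_2$ are independent of $x$ on $\Gamma_1$. Let $\beta=b_2-a_2$ be the resulting scalar process, and assume $\operatorname{ess\,inf}|\beta|>0$. Let $T>0$, and let $Y_0$ be any initial state with $y_{\Gamma,0}|_{\Gamma_1}\ne0$.
\begin{enumerate}[\rm(i)]
\item For every $u\in L^2_\F(0,T;L^2(G))$, we have $\PP\big(y_\Gamma(T)|_{\Gamma_1}\ne0\big)>0$.
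\item Suppose that $\beta$ is a constant. Then, for every progressively measurable $u$ with $\int_0^T|u|^2_{L^2(G)}dt<\infty$ a.s.,
$$\PP\big(y_\Gamma(T)|_{\Gamma_1}=0\big)=0,\qquad \PP\big(Y(t)=0\text{ for some }t\in[0,T]\big)=0 .$$
\end{enumerate}
\end{thm}

To prove Theorem \ref{pos}, we pass to the adjoint system. Let $\A(v,v_\Gamma)=(\Delta v,\Delta_\Gamma v_\Gamma-\partial_\nu v)$, and let $B_k$ be multiplication by $a_k$ in $G$ and by $b_k$ on $\Gamma$. The adjoint system is the $\LL$-valued backward equation
\begin{equation}\label{adj}
dz=-(\A z+B_1z+B_2Z)\,dt+Z\,dW,\qquad z(T)=z_T\in L^2_{\F_T}(\Omega;\LL).
\end{equation}

\begin{thm}\label{obs}
Assume {\rm(A)} and {\rm(C)}, and let $s\in[0,T)$ satisfy $\mes(E\cap(s,T))>0$. There is $C>0$ such that all solutions of \eqref{adj} satisfy
\begin{equation}\label{obsineq}
\big(\EE|z(s)|^2\big)^{1/2}\le C\int_{E\cap(s,T)}\big(\EE|z(t)|^2_{L^2(G_0)}\big)^{1/2}dt .
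\end{equation}
\end{thm}

\begin{rmk}
\begin{enumerate}[1.]
\item Let $\Gamma$ and $G_0$ be as in Theorem \ref{main}, let $E=(0,T)$, and let the four coefficients be constants. Then \eqref{sys} is null controllable if and only if $a_2=b_2$ or $\overline{G_0}$ meets every $\Gamma_i$. Indeed, when $a_2=b_2$, division by $e^{a_2W(t)-a_2^2t/2}$ gives a deterministic system covered by \cite[Theorem 4.2]{MMS}.
\item For example, let $G$ be a ball and take constants with $a_2\ne b_2$. An arbitrarily small ball tangent to $\Gamma$ from inside controls the system in any time. A ball with closure in $G$ never does, however large it is.
\item The proof of Theorem \ref{neg} uses the equation only near $\Gamma_1$. Hence the theorem remains true if a square integrable control supported in $G_0$ is added to the diffusion term.
\end{enumerate}
\end{rmk}

For deterministic equations with these boundary conditions, Maniar, Meyries and Schnaubelt \cite{MMS} obtained null controllability from any open set. For stochastic equations with general coefficients, Carleman estimates give it at the price of additional controls acting on the whole diffusion term; see Tang and Zhang \cite{TZ} for Dirichlet conditions and \cite{BBEM} for dynamic ones. The one-control result of \cite{BEMO} follows L\"u \cite{Lu}, and it relies on the noise commuting with the spectral projections.

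There has been recent progress on one control without this commutation. L\"u and Wang \cite{LW} proved null controllability for analytic noise coefficients on the flat torus, and indicated how some particular configurations with boundary can be treated. Liu and Wu \cite{LWu} extended the torus result to measurable space--time sets. Hern\'andez-Santamar\'ia and Peralta \cite{HP} treated cylindrical noises under quantitative assumptions on the diffusion. In the opposite direction, Huang and Liu \cite{HL} constructed a smooth compactly supported noise coefficient on an interval, and a nonnegative initial state, for which every control leaves $y(T)\neq0$ with positive probability. They also gave Gevrey counterexamples on the torus. Theorem \ref{pos} applies to every analytic domain. Theorem \ref{neg} applies to constant coefficients and to data of any sign, and part (ii) excludes reaching zero even with small probability.

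Our proofs owe the following ideas to earlier work. The energy estimate in Section \ref{s3} is modeled on the time-dependent complex translation of \cite{LW}, which is related to analytic dilation \cite{AC} and to the parameter trick \cite{An}. We replace translations by flows of cusp vector fields, in the sense of \cite{MM}, chosen to have the same Jacobian in the bulk and on the surface. These flows give no normal analyticity at $\Gamma$, and the contact condition makes up for this loss. The telescoping argument is that of \cite{Mi,PW}. Products of Brownian increments on a slowly refined mesh, used for Theorem \ref{neg}(i), appear in \cite{HL}. In place of the positivity used there, we prove a discrete logarithmic convexity estimate in the spirit of \cite{AN}. Part (ii) needs a further, pathwise argument.

Section \ref{s2} collects preliminary facts. Theorem \ref{obs} is proved in Section \ref{s3} and Theorem \ref{pos} in Section \ref{s4}. Section \ref{s5} contains the proofs of Theorems \ref{neg} and \ref{main}, and Section \ref{s6} lists remaining questions.

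\section{Well-posedness and preliminary results}\label{s2}

By \cite[Proposition 2.1]{MMS}, the operator $\A$ with domain $\HH^2$ is self-adjoint and nonpositive, and $-\A$ is associated with the form
$$\mathfrak a(v,w)=\int_G\nabla v\cdot\nabla w\,dx+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma w_\Gamma\,d\sigma,\qquad v,w\in\HH^1 .$$
We set $S(t)=e^{t\A}$ and $|v|^2_{\HH^1}=\mathfrak a(v,\bar v)+|v|^2$, and denote by $\HH^{-1}$ the dual of $\HH^1$ with pivot space $\LL$. For $u\in L^2_\F(0,T;L^2(G))$, system \eqref{sys} has a unique solution in
$$L^2_\F(\Omega;C([0,T];\LL))\cap L^2_\F(0,T;\HH^1),$$
which is both mild and variational \cite{LZ}. For controls of a.s.\ finite energy, the solution is defined by stopping. For backward equations we use the following standard result; see \cite{DM,MR}.

\begin{prop}\label{wp}
Let $\cV\subset\cH\subset\cV'$ be a Gelfand triple of separable Hilbert spaces. Let $L(t)\in\mathcal L(\cV,\cV')$ and $B(t)\in\mathcal L(\cH)$ be bounded and progressively measurable, with
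$$-\operatorname{Re}\langle L(t)v,v\rangle\ge c|v|_\cV^2-C|v|_\cH^2 .$$
For each $z_T\in L^2_{\F_T}(\Omega;\cH)$, the equation $dz=-(Lz+BZ)dt+Z\,dW$, $z(T)=z_T$, has a unique solution with
$$z\in L^2_\F(\Omega;C([0,T];\cH))\cap L^2_\F(0,T;\cV),\qquad Z\in L^2_\F(0,T;\cH),$$
and It\^o's formula holds for $|z|_\cH^2$.
\end{prop}

In particular, solutions of \eqref{adj} satisfy $\EE|z(s)|^2\le C\,\EE|z(t)|^2$ for $s\le t$.

Let $\Pi v=(0,\chi_{\Gamma_1}v_\Gamma)$, an orthogonal projection in $\LL$. We write $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{lm}\label{semi}
For $0<t\le1$ and Borel sets $D,D'\subset\overline G$,
$$\|S(t)\|_2\le Ct^{-N/4},\qquad \|\Pi S(t)-S(t)\Pi\|\le Ct^{1/4},\qquad \|\chi_DS(t)\chi_{D'}\|\le e^{-\dist(D,D')^2/(4t)}.$$
\end{lm}

\begin{proof}
Since $\HH^1\subset H^1(G)\times H^1(\Gamma)$, the min-max principle compares $-\A$ with the direct sum of the Neumann Laplacian and $-\Delta_\Gamma$. Thus $-\A$ has at most $C(1+\lambda)^{N/2}$ eigenvalues below $\lambda$, which gives the first bound.

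Let $\Pi v=0$ and $w=S(t)v$. On $\Gamma_1$ we have $\partial_tw_\Gamma-\Delta_\Gamma w_\Gamma=-\partial_\nu w$ with zero initial value. Also
$$|\partial_\nu w|_{L^2(\Gamma)}\le C|w|_{H^1(G)}^{1/2}|w|_{H^2(G)}^{1/2}\le Ct^{-3/4}|v| .$$
Hence $\|\Pi S(t)(I-\Pi)\|\le Ct^{1/4}$. Taking adjoints gives the second bound.

The third bound is the Davies--Gaffney estimate. For $\phi=\mu\dist(\cdot,D')$ and $w=S(t)\chi_{D'}v$, we have $\frac d{dt}|e^\phi w|^2=-2\mathfrak a(w,e^{2\phi}w)\le2\mu^2|e^\phi w|^2$. Take $\mu=\dist(D,D')/(2t)$.
\end{proof}

Let $D_s=\{\zeta\in\mathbb C^N:\max_i|\zeta_i|<s\}$ and $0<\rho\le1$. For a complex Hilbert space $X$, let $\mathcal O(X)$ be the Hardy space of power series $F(\zeta)=\sum_\alpha F_\alpha\zeta^\alpha$, $F_\alpha\in X$, with norm
$$|F|_{\mathcal O(X)}^2=\sum_\alpha\rho^{2|\alpha|}|F_\alpha|_X^2 .$$
This is the mean of $|F|_X^2$ over the torus $|\zeta_1|=\dots=|\zeta_N|=\rho$. We need the following form of the three circles theorem.

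\begin{lm}\label{three}
There are $\rho_1\in(0,\rho/4]$ and $C$, depending only on $N$ and $\rho$, with the following property. Let $0<s\le\rho_1$ and $|F|_{\mathcal O(X)}\le1$. If $|F(\zeta)|_X\le\varepsilon$ for all real $\zeta$ with $|\zeta|\le s$, then
$$\sup_{D_{\rho_1}}|F|_X\le C\varepsilon^{\theta(s)},\qquad \theta(s)=\frac{\log2}{\log(2/s)} .$$
\end{lm}

\begin{proof}
We may assume $0<\varepsilon\le1$. Let $T_k$ be the Taylor polynomial of $F$ of total degree $k$. By the Cauchy--Schwarz inequality, $|F-T_k|_X\le C(2s/\rho)^k$ on $\overline{D_s}$ for $s\le\rho/4$. Bernstein's inequality, applied in each variable, gives $C_N\ge1$ such that
$$\sup_{D_s}|T_k|_X\le C_N^k\sup_{\zeta\in\R^N,\,|\zeta|\le s}|T_k|_X .$$
The maximum principle gives $\sup_{D_{\rho_1}}|T_k|_X\le(\rho_1/s)^k\sup_{D_s}|T_k|_X$. With $\rho_1=\rho/(4C_N)$, we obtain
$$\sup_{D_{\rho_1}}|F|_X\le\Big(\frac\rho{4s}\Big)^k\Big(\varepsilon+C\Big(\frac{2s}\rho\Big)^k\Big)+C2^{-k}\le s^{-k}\varepsilon+C2^{-k}.$$
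Take $k=\lfloor\log(1/\varepsilon)/\log(2/s)\rfloor$.
\end{proof}

\section{Observability problem}\label{s3}

Assumptions (A) and (C) are in force throughout this section. Function spaces are complexified where necessary.

\subsection{Deformations of the domain}

Let $r_0$ solve $-\Delta r_0=1$ in $G$ with $r_0=0$ on $\Gamma$. Let $h$ be the harmonic function equal to $-\partial_\nu r_0$ on $\Gamma$. By Hopf's lemma, $h>0$ on $\overline G$, and both functions are analytic in a neighborhood of $\overline G$ \cite{MN}. So $r=r_0/h$ is analytic near $\overline G$ and positive in $G$, and it satisfies $r=0$, $\nabla r=-\nu$ on $\Gamma$. Define
$$M(x)=(|\nabla r|^2+r^2)I-\nabla r\,\nabla r^\top,\qquad X_\zeta(x)=M(x)\zeta .$$
Then $M\nabla r=r^2\nabla r$ and, in $G$,
\begin{equation}\label{Minv}
M^{-1}e=\frac{e+r^{-2}(e\cdot\nabla r)\nabla r}{|\nabla r|^2+r^2},\qquad e\in\R^N .
\end{equation}

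Let $\Psi_\zeta$ be the time-one flow of $X_\zeta$. The map $(\zeta,x)\mapsto\Psi_\zeta(x)$ is holomorphic near $\{0\}\times\overline G$, and $\Psi_0$ is the identity. For real $\zeta$, we have $X_\zeta\cdot\nabla r=r^2\,\zeta\cdot\nabla r$. Hence $\Psi_\zeta$ is a diffeomorphism of $\overline G$, and
\begin{equation}\label{level}
\frac1{r(\Psi_\zeta x)}=\frac1{r(x)}-k(\zeta,x),\qquad k(\zeta,x)=\int_0^1\zeta\cdot\nabla r(\Psi_{s\zeta}x)\,ds .
\end{equation}

Let $J_\zeta=\det D\Psi_\zeta$. By \eqref{level}, $r\circ\Psi_\zeta=r+O(r^2)$, so $D\Psi_\zeta^\top(\nu\circ\Psi_\zeta)=\nu$ on $\Gamma$. The surface Jacobian of $\Psi_\zeta$ is therefore $J_\zeta|D\Psi_\zeta^{-\top}\nu|=J_\zeta$. Thus \emph{the same smooth function $J_\zeta$ is the Jacobian for $dx$ and for $d\sigma$}. It follows that the operator $U_\zeta v=v\circ\Psi_\zeta$ and its $\LL$-adjoint $U_\zeta^*w=U_\zeta^{-1}(w/J_\zeta)$ both preserve $\HH^1$.

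Define $\A_\zeta:\HH^1\to\HH^{-1}$ by $\langle\A_\zeta v,w\rangle=-\mathfrak a(U_\zeta^{-1}v,U_\zeta^*w)$. With $g_\zeta=D\Psi_\zeta^\top D\Psi_\zeta$, a change of variables gives
$$\langle\A_\zeta v,w\rangle=-\int_Gg_\zeta^{-1}\big(dv,d(w/J_\zeta)\big)J_\zeta\,dx-\int_\Gamma(g_\zeta|_{T\Gamma})^{-1}\big(dv_\Gamma,d(w_\Gamma/J_\zeta)\big)J_\zeta\,d\sigma .$$
So $\A_\zeta$ extends holomorphically to small complex $\zeta$, with $\A_0=\A$. By (A), the same is true of $B_{k,\zeta}=U_\zeta B_kU_\zeta^{-1}$, which is multiplication by $(a_k\circ\Psi_\zeta,b_k\circ\Psi_\zeta)$, with bounds uniform in $(t,\omega)$. The extensions of $B_{k,\zeta}$ are progressively measurable, since their Taylor coefficients are limits of difference quotients at real $\zeta$. We also set
$$\mathcal X_\zeta v=(X_\zeta\cdot\nabla v,\ X_\zeta\cdot\nabla_\Gamma v_\Gamma).$$
This operator is linear in $\zeta$ and bounded from $\HH^1$ to $\LL$. For real $\zeta$ and $v\in\HH^1$,
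\begin{equation}\label{gen}
\frac d{ds}U_{s\zeta}v=\mathcal X_\zeta U_{s\zeta}v .
\end{equation}

Equip $G$ with the Riemannian norm $|e|_x=|M(x)^{-1}e|$, and let $B_*(x,s)$ be the corresponding balls. We have
$$c|e|\le|e|_x\le Cr^{-2}|e|,\qquad |e\cdot\nabla r|\le Cr^2|e|_x,$$
and $|e|_x\le C|e|$ when $e\perp\nabla r$. In particular $1/r$ is Lipschitz for this metric, and
\begin{equation}\label{balls}
B(x,cs\,r(x)^2)\subset B_*(x,s)\subset B(x,Cs),\qquad 0<s\le1 .
\end{equation}

\begin{lm}\label{chart}
There is $\rho_0>0$ such that, for $x\in G$ and $0<s\le\rho_0$,
$$B_*(x,s/2)\subset\{\Psi_\zeta x:\zeta\in\R^N,\ |\zeta|<s\}\subset B_*(x,s).$$
\end{lm}

\begin{proof}
The path $t\mapsto\Psi_{t\zeta}x$, $0\le t\le1$, has Riemannian length $|\zeta|$. This gives the second inclusion. Differentiating \eqref{level}, we find
$$r(\Psi_\zeta x)^{-2}\,\nabla r(\Psi_\zeta x)\cdot\partial_{\zeta_i}\Psi_\zeta x=\partial_{\zeta_i}k(\zeta,x).$$
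By \eqref{Minv}, the matrix $M(\Psi_\zeta x)^{-1}\partial_\zeta\Psi_\zeta x$ therefore extends continuously to $x\in\overline G$. It equals $I$ at $\zeta=0$, so it lies within $1/2$ of $I$ for $|\zeta|\le\rho_0$, uniformly in $x$. Any path from $x$ of Riemannian length less than $s/2$ then lifts through $\zeta\mapsto\Psi_\zeta x$ to a path from $0$ of Euclidean length less than $s$.
\end{proof}

Fix $\rho\le\min(1,\rho_0/\sqrt N)$ so small that the above operator families are holomorphic and bounded near $\overline{D_\rho}$, and $\|\A_\zeta-\A\|_{\mathcal L(\HH^1,\HH^{-1})}\le1/2$ there. Then
\begin{equation}\label{coer}
-2\operatorname{Re}\langle\A_\zeta v,\bar v\rangle\ge|v|_{\HH^1}^2-2|v|^2,\qquad\zeta\in\overline{D_\rho}.
\end{equation}
From now on, $\cH=\mathcal O(\LL)$ and $\cV=\mathcal O(\HH^1)$, so that $\cV'=\mathcal O(\HH^{-1})$. We call $F\in\cH$ the \emph{orbit} of $v\in\LL$ if $F(\zeta)=U_\zeta v$ for all real $\zeta\in D_\rho$. In that case $|v|\le|F|_\cH$.

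\subsection{A substitute for the spectral inequality}

Put $\kappa=\frac12+\gamma<1$.

\begin{prop}\label{key}
There are $C,\lambda_0>0$ such that, whenever $F\in\cV$ is the orbit of $v$ and $\lambda\ge\lambda_0$,
\begin{equation}\label{keyineq}
\lambda|F|_\cH^2\le|F|_\cV^2+e^{C\lambda^\kappa}|v|_{L^2(G_0)}|F|_\cH .
\end{equation}
\end{prop}

\begin{proof}
We may assume $|F|_\cH=1$ and $|F|_\cV^2\le\lambda$. It suffices to prove that $\varepsilon=|v|_{L^2(G_0)}\le1$ satisfies $\varepsilon\ge e^{-C\lambda^\kappa}$. Write $G^\delta=\{x\in G:r(x)>\delta\}$ and $\mathfrak m(x,s)=|v|_{L^2(B_*(x,s))}$.

\emph{Step 1. A three balls inequality.} Let $s_1=\rho_1/16$, $0<s\le s_1$ and $O=B_*(x,s)$. For real $|\zeta|\le s$ we have $\Psi_\zeta O\subset B_*(x,2s)$, so $|F(\zeta)|_{L^2(O)}\le C\mathfrak m(x,2s)$. Lemma \ref{three} with $X=L^2(O)$ yields
$$\int_O\int_{\zeta\in\R^N,\,|\zeta|<\rho_1}|v(\Psi_\zeta x')|^2\,d\zeta\,dx'\le C\mathfrak m(x,2s)^{2\theta(s)} .$$
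The map $\zeta\mapsto\Psi_\zeta x'$ has bounded Jacobian. By Lemma \ref{chart}, the image of $\{|\zeta|<\rho_1\}$ contains $B_*(x',8s_1)\supset B_*(x,4s_1)$. So the inner integral is at least $c\,\mathfrak m(x,4s_1)^2$, and \eqref{balls} gives
\begin{equation}\label{3b}
\mathfrak m(x,4s_1)\le C\big(s\,r(x)^2\big)^{-N/2}\mathfrak m(x,2s)^{\theta(s)} .
\end{equation}

\emph{Step 2. Propagation along level sets.} We claim that, for small $\delta$,
\begin{equation}\label{inner}
|v|_{L^2(G^\delta)}\le e^{C\delta^{-\gamma}}\varepsilon^{c\delta^\gamma}.
\end{equation}
Each $x\in G^\delta$ can be joined, by a path of Riemannian length at most $C$, to a point $x_0\in G^\delta$ with $B(x_0,e^{-C\delta^{-\gamma}})\subset G_0$. To see this, fix a small $h_0>0$.

If $r(x)\le h_0$, then $x$ lies in a collar of some $\Gamma_i$. In that collar, the level set $\{r=r(x)\}$ is diffeomorphic to $\Gamma_i$, hence connected. Its intrinsic diameter is bounded, in the Riemannian metric as well, because its tangent vectors are orthogonal to $\nabla r$. The path $x_i$ in (C) crosses this level set, and we take for $x_0$ a crossing point. Here we use that $r$ is comparable to $\dist(\cdot,\Gamma)$.

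If $r(x)>h_0$, we take a fixed $x_0\in G_0$ and use the compactness of $\{r\ge h_0\}$ in the connected set $G$.

In both cases $r\ge c\delta$ along the path, since $1/r$ is Lipschitz. Apply \eqref{3b} at $x_0$ with $s=ce^{-C\delta^{-\gamma}}$, so that $B_*(x_0,2s)\subset G_0$ and $\theta(s)\ge c\delta^\gamma$. Then apply it with $s=s_1$ at a bounded number of points of the path, spaced by at most $2s_1$. We obtain $\mathfrak m(x,4s_1)\le e^{C\delta^{-\gamma}}\varepsilon^{c\delta^\gamma}$. By \eqref{balls}, $G^\delta$ is covered by $C\delta^{-2N}$ such balls, and \eqref{inner} follows.

By \eqref{level}, $\Psi_\zeta G^{2\delta}\subset G^\delta$ for real $|\zeta|\le\rho_1$ and small $\delta$. One more use of Lemma \ref{three} gives
\begin{equation}\label{inner2}
\sup_{D_{\rho_1}}|F|_{L^2(G^{2\delta})}\le e^{C\delta^{-\gamma}}\varepsilon^{c\delta^\gamma}.
\end{equation}

\emph{Step 3. High orders and the boundary layer.} By \eqref{gen}, $\sum_i\zeta_i\partial_{\zeta_i}F(\zeta)=\mathcal X_\zeta F(\zeta)$ for real $\zeta$, and hence on $D_\rho$. Therefore
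$$\sum_\alpha|\alpha|^2\rho^{2|\alpha|}|F_\alpha|^2\le C|F|_\cV^2\le C\lambda .$$
For $n=\lceil C'\sqrt\lambda\,\rceil$ with $C'$ large, the terms with $|\alpha|>n$ thus contribute at most $1/4$ to $|F|_\cH^2$.

For $f\in\HH^1$ and small $\delta$, we also have
$$|f|^2\le C\delta|f|^2_{\HH^1}+C\delta^{-1}|f|^2_{L^2(G^{2\delta})}.$$
Indeed, in collar coordinates, $|f(t)|^2\le2|f(t')|^2+8\delta\int_0^{4\delta}|\partial_rf|^2dr$ for $0\le t\le2\delta<t'<4\delta$. Average in $t'$ and integrate over $\Gamma$; the case $t=0$ bounds $f_\Gamma$.

Apply this inequality to $F_\alpha$, $|\alpha|\le n$, with $\delta=c/\lambda$ and $c$ small. With \eqref{inner2}, we get
$$\frac12\le C\lambda\sum_{|\alpha|\le n}\rho^{2|\alpha|}|F_\alpha|^2_{L^2(G^{2\delta})}\le C\lambda\Big(\frac\rho{\rho_1}\Big)^{2n}\sup_{D_{\rho_1}}|F|^2_{L^2(G^{2\delta})}\le e^{C\sqrt\lambda}\,\varepsilon^{c\lambda^{-\gamma}} .$$
Hence $\varepsilon\ge e^{-C\lambda^{1/2+\gamma}}$.
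\end{proof}

\subsection{The observability inequality}

For a solution of \eqref{adj}, put
$$\Lambda(t)=(\EE|z(t)|^2)^{1/2},\qquad o(t)=(\EE|z(t)|^2_{L^2(G_0)})^{1/2}.$$

\begin{prop}\label{step}
Let $0\le s<s'\le T$, with $\tau=s'-s\le1$ and $\bar s=(s+s')/2$. For $\lambda\ge\lambda_0$,
\begin{equation}\label{stepineq}
\Lambda(s)\le C\exp\Big(\frac C\tau-\frac\lambda4\mes(E\cap(s,\bar s))\Big)\Lambda(s')+e^{C\lambda^\kappa}\int_{E\cap(s,s')}o(t)\,dt .
\end{equation}
\end{prop}

\begin{proof}
Let $\vartheta(t)=\min(1,2(s'-t)/\tau)$. Consider on $[s,s']$ the equation
\begin{equation}\label{def}
dw=-\big(\A_{\vartheta\zeta}w-\vartheta'\mathcal X_\zeta w+B_{1,\vartheta\zeta}w+B_{2,\vartheta\zeta}\widehat w\big)dt+\widehat w\,dW,\qquad w(s')=z(s').
\end{equation}
For a fixed real $\zeta\in D_\rho$, its unique solution in the triple $\HH^1\subset\LL\subset\HH^{-1}$ is $(U_{\vartheta\zeta}z,U_{\vartheta\zeta}Z)$. To check this, take $\varphi\in C^\infty(\overline G)$ and test \eqref{adj} with $U^*_{\vartheta(t)\zeta}\varphi$, which is piecewise $C^1$ in $t$ with values in $\HH^1$. Then use the definition of $\A_\zeta$ and \eqref{gen}.

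Now read \eqref{def} as one equation in the triple $\cV\subset\cH\subset\cV'$. The operators act pointwise in $\zeta$, and the terminal value is constant in $\zeta$. Averaging \eqref{coer} over the torus $|\zeta_i|=\rho$ shows that Proposition \ref{wp} applies. Let $(w,\widehat w)$ be the solution. Evaluation at a point of $D_\rho$ is bounded on each of the three spaces. By uniqueness, and by continuity in $(t,\zeta)$, we have a.s.
$$w(t)(\zeta)=U_{\vartheta(t)\zeta}z(t)\quad\text{for all $t$ and all real $\zeta\in D_\rho$.}$$
In particular, $w(t)$ is the orbit of $z(t)$ for $t\le\bar s$.

Let $\mathfrak n(t)=\EE|w(t)|_\cH^2$. In It\^o's formula, the term $|\widehat w|_\cH^2$ absorbs the coupling with $\widehat w$. Using \eqref{coer} and Young's inequality for the term containing $\mathcal X_\zeta$, we get
\begin{equation}\label{energy}
\mathfrak n'\ge\tfrac12\EE|w|_\cV^2-C(1+\vartheta'^2)\mathfrak n\quad\text{a.e. in }(s,s').
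\end{equation}
On $(\bar s,s')$ this gives $\mathfrak n(\bar s)\le Ce^{C/\tau}\Lambda(s')^2$.

On $(s,\bar s)$ we have $\vartheta'=0$. We apply \eqref{keyineq} at times $t\in E$, take expectations, and use the Cauchy--Schwarz inequality:
$$\mathfrak n'\ge\Big(\frac\lambda2\chi_E-C\Big)\mathfrak n-e^{C\lambda^\kappa}\chi_E\,o\sqrt{\mathfrak n}.$$
Put $\widetilde{\mathfrak n}(t)=\mathfrak n(t)\exp\int_s^t(C-\frac\lambda2\chi_E)$. Then $(\sqrt{\widetilde{\mathfrak n}+\epsilon}\,)'\ge-Ce^{C\lambda^\kappa}\chi_E\,o$ for every $\epsilon>0$. Integrate over $(s,\bar s)$, let $\epsilon\to0$, and use $\Lambda(s)^2\le\mathfrak n(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}]
Let $t_*\in(s,T)$ be a density point of $E$. Put $t_k=t_*-h2^{-k}$ and $\tau_k=t_{k+1}-t_k$ for $k\ge0$. If $h$ is small, then $t_0>s$ and $\mes((t_k,t_*)\setminus E)\le\tau_k/4$ for all $k$. So $E$ occupies measure at least $\tau_k/4$ in the first half of $(t_k,t_{k+1})$.

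Fix $q>1/(1-\kappa)$ and use \eqref{stepineq} with $\lambda=\tau_k^{-q}$. For some $C_1$ independent of $h$ and $k$, the numbers $c_k=\exp(-C_1\tau_k^{-q\kappa})$ satisfy
$$c_k\Lambda(t_k)\le C\exp\Big(\frac C{\tau_k}-\frac{\tau_k^{1-q}}{16}\Big)\Lambda(t_{k+1})+\int_{E\cap(t_k,t_{k+1})}o\,dt .$$
Since $q-1>\max(1,q\kappa)$, the coefficient of $\Lambda(t_{k+1})$ is at most $c_{k+1}$ for all $k$, provided $h$ is small. Also $c_k\Lambda(t_k)\to0$. Summing over $k$ gives $c_0\Lambda(t_0)\le\int_{E\cap(s,T)}o\,dt$. Finally, $\Lambda(s)\le C\Lambda(t_0)$.
\end{proof}

\section{Controllability results}\label{s4}

\begin{proof}[Proof of Theorem \ref{pos}]
We use the usual duality argument, as in \cite{BEMO,Lu}. It\^o's formula gives
\begin{equation}\label{dual}
\EE(Y(T),z_T)-(Y_0,z(0))=\EE\int_E\int_{G_0}uz\,dx\,dt .
\end{equation}
By \eqref{obsineq} with $s=0$, the map $\chi_E\chi_{G_0}z\mapsto-(Y_0,z(0))$ is a well-defined linear functional on a subspace of $L^1_\F(0,T;L^2(\Omega;L^2(G)))$, of norm at most $C|Y_0|$. Extend it by the Hahn--Banach theorem. The dual of this space is $L^\infty_\F(0,T;L^2(\Omega;L^2(G)))$ by \cite[Theorem 2.73]{LZ}, so the extension is represented by a control $u$ with the stated bound. Then \eqref{dual} gives $\EE(Y(T),z_T)=0$ for every $z_T$, that is, $Y(T)=0$.

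Now suppose that $\mes(E\cap(s,T))>0$ for all $s<T$. Let $z_T$ be orthogonal to all states reachable from zero. By \eqref{dual}, $z=0$ on $E\times G_0$ a.s. Theorem \ref{obs} gives $z(s)=0$ for every $s<T$, and $z_T=0$ by continuity. So the reachable states are dense.
\end{proof}

\section{Lack of null controllability}\label{s5}

We now work under the hypotheses of Theorem \ref{neg}. By linearity, we may assume $|\Pi Y_0|=1$.

\subsection{Reduction to a pure surface noise}

Let $d_1=\dist(\cdot,\Gamma_1)$. Choose $\ell>0$ so that $\{x\in\overline G:d_1(x)\le3\ell\}$ avoids $G_0$ and the other components of $\Gamma$, and so that $a_1,a_2$ are independent of $x$ there. Below, $a_k$ and $b_k$ denote the corresponding scalar processes. Take $\phi\in C^\infty(\overline G)$ supported in this set, with $\phi=1$ where $d_1\le2\ell$.

Let $\mathcal E$ solve $d\mathcal E=a_1\mathcal E\,dt+a_2\mathcal E\,dW$ with $\mathcal E(0)=1$. Put
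$$V=\mathcal E^{-1}\phi Y,\qquad f=-\mathcal E^{-1}(2\nabla\phi\cdot\nabla y+y\Delta\phi,\,0).$$
By It\^o's formula,
$$dV=(\A V+f)\,dt+\beta\,\Pi V\Big(dW+\Big(\frac{b_1-a_1}\beta-a_2\Big)dt\Big).$$
By Girsanov's theorem, the last bracket is the differential of an $\{\F_t\}$-Brownian motion on $[0,T]$ under an equivalent probability. For the rest of this section, $W$ and $\PP$ denote this Brownian motion and this probability. Thus
\begin{equation}\label{red}
dV=(\A V+f)\,dt+\beta\,\Pi V\,dW,\qquad\operatorname{supp}f(t)\subset\{d_1\ge2\ell\},\qquad|\Pi V(0)|=1 .
\end{equation}
We have $\int_0^T|f|^2dt<\infty$ a.s., and $\Pi V(t)=0$ exactly when $y_\Gamma(t)|_{\Gamma_1}=0$. The Girsanov density and $\sup_t\mathcal E^{-1}$ have moments of all orders. In case (i), H\"older's inequality therefore gives
\begin{equation}\label{mom}
\sup_{t\le T}|V(t)|+\Big(\int_0^T|f|^2dt\Big)^{1/2}\in L^{3/2}(\Omega).
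\end{equation}

Let $j_0$ be a large integer. Since $\sum1/(j\log j)=\infty$, there are $n>j_0$ and $h\in[\ell^2/160,\ell^2/80]$ such that the steps
$$\tau_j=\frac h{j\log j},\qquad j_0\le j<n,$$
add up to $T$. Let $0=t_{j_0}<\dots<t_n=T$ be the corresponding mesh, and let $\eta_j=\tau_j^3$. All constants below are independent of $j$ and $j_0$.

Let $\chi$ be multiplication by the indicator of $\{x\in\overline G:d_1(x)<\ell\}$, and put $V_j=\chi V(t_j)$. We have $\Pi\chi=\chi\Pi=\Pi$, and Lemma \ref{semi} gives
\begin{equation}\label{far}
\|\Pi S(t)(I-\chi)\|\le j^{-20j},\qquad|\chi S(t)f(s)|\le j^{-20j}|f(s)|,\qquad0<t\le\tau_j .
\end{equation}
Finally, put $L=\max(5,|V_{j_0}|)$ and $\delta=1/(32L)$. These numbers do not depend on $j_0$, since $V_{j_0}=\chi V(0)$. We take $j_0$ so large that $(S(\tau_{j_0})\Pi V(0),\Pi V(0))\ge3/4$.

\subsection{Two lemmas}

The first lemma is a deterministic backward uniqueness estimate.

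\begin{lm}\label{convex}
Let $K_j=\mu_jS(\tau_j)\Pi+\Theta_j$ for $j_0\le j<n$, where $\mu_j\in[\frac12,\frac32]$ and $\sum_j\|\Theta_j\|^2\le\delta^2$. Suppose that
$$v_{j_0}=V_{j_0},\qquad v_{j+1}=\chi K_jv_j+e_j,\qquad|e_j|\le2\delta\,16^{j_0-j}.$$
Then $|\Pi v_n|\ge8^{j_0-n}$.
\end{lm}

\begin{proof}
Put $g_j=\Pi v_j$ and $R_j=\Pi S(\tau_j)\Pi$, with $R_n=R_{n-1}$. The steps decrease, so $0\le R_j\le R_{j+1}\le I$. Let $\epsilon_j=2L\|\Theta_j\|+4\delta\,2^{j_0-j}$. Then $\sum\epsilon_j^2\le10L^2\delta^2<1/64$. We prove by induction that
$$|g_j|\ge8^{j_0-j},\qquad|v_j|\le L|g_j|,\qquad q_j:=\frac{(R_jg_j,g_j)}{|g_j|^2}\ge\frac34-16\sum_{i=j_0}^{j-1}\epsilon_i^2\ge\frac12 .$$
These bounds hold for $j=j_0$. Assume them for $j$. Then
$$v_{j+1}=\mu_j\big(\chi S(\tau_j)g_j+\tilde e\big),\qquad|\tilde e|\le\epsilon_j|g_j|\le|g_j|/8 .$$
The vector $g'=g_{j+1}/\mu_j=R_jg_j+\Pi\tilde e$ satisfies $|g'|\ge(q_j-\epsilon_j)|g_j|\ge|g_j|/4$. Also $|v_{j+1}|/\mu_j\le\frac98|g_j|\le5|g'|$. This proves the first two bounds for $j+1$.

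For the third, write $R_jg_j=q_jg_j+w$ with $w\perp g_j$. Then $g'=q_jg_j+p$ with $p=w+\Pi\tilde e$. Since $R_j\ge0$,
\begin{align*}
((R_j-q_j)g',g')&=2q_j(w,p)+((R_j-q_j)p,p)\\
&\ge q_j\big(2(w,p)-|p|^2\big)=q_j\big(|w|^2-|\Pi\tilde e|^2\big)\ge-\epsilon_j^2|g_j|^2 .
\end{align*}
As $R_{j+1}\ge R_j$, we conclude that $q_{j+1}\ge q_j-16\epsilon_j^2$.
\end{proof}

The second is a vector-valued form of the classical estimate for the logarithmic derivative of a polynomial.

\begin{lm}\label{poly}
Let $p$ be a polynomial of degree at most $k$ with values in a real vector space, and let $\cN$ be a Hilbertian seminorm on that space. If $\xi$ is a standard Gaussian variable, then
$$\PP\big(\cN(p'(\xi))>R\,\cN(p(\xi))\big)\le2k^2/R,\qquad R>0 .$$
\end{lm}

\begin{proof}
For a scalar polynomial, $|p'(x)|>R|p(x)|$ implies that $x$ is within $k/R$ of a complex root. This set has Gaussian measure at most $k^2/R$.

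In general, pass to the span of the coefficients modulo the kernel of $\cN$, which is a Euclidean space. Let $g$ be an independent standard Gaussian vector in it. Fix $x$ with $\cN(p'(x))>R\,\cN(p(x))$, and put $U=\langle p'(x),g\rangle$ and $U'=R\langle p(x),g\rangle$. The centered Gaussian pair $(U-U',U+U')$ has positive covariance, so $\PP(|U|>|U'|)\ge1/2$. The result follows from Fubini's theorem and the scalar case applied to $\langle p,g\rangle$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{neg}(i)]
Define
$$Q_{j_0}=1,\qquad Q_{j+1}=\frac{Q_j}{\eta_j}\int_{t_j}^{t_j+\eta_j}\frac{dW}\beta,\qquad v_j=\EE[Q_jV_j].$$
By the Burkholder--Davis--Gundy inequality, $|Q_{j+1}|_{L^3}\le C\eta_j^{-1/2}|Q_j|_{L^3}\le j^2|Q_j|_{L^3}$ for large $j_0$. Hence the $L^3$ norms of $Q_j$ and $Q_{j+1}$ are at most $j^{2j}$. In view of \eqref{mom}, the expectations below exist and It\^o's product rule applies.

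Multiply the mild formula for $V_{j+1}$ on $[t_j,t_{j+1}]$ by $Q_{j+1}$ and take expectations. The term containing $V(t_j)$ disappears, and the term containing $f$ is bounded by \eqref{far}. Thus
$$v_{j+1}=\frac\chi{\eta_j}\int_0^{\eta_j}S(\tau_j-s)\,\Pi\,\EE[Q_jV(t_j+s)]\,ds+O(j^{-18j}).$$
The mild formula and \eqref{far} also give $\Pi\,\EE[Q_jV(t_j+s)]=\Pi S(s)v_j+O(j^{-18j})$. Therefore
$$v_{j+1}=\chi K_jv_j+O(j^{-18j}),\qquad K_j=\frac1{\eta_j}\int_0^{\eta_j}S(\tau_j-s)\Pi S(s)\,ds .$$
By Lemma \ref{semi}, $\|K_j-S(\tau_j)\Pi\|\le C\tau_j^{3/4}$. For large $j_0$, Lemma \ref{convex} applies with $\mu_j=1$. It gives $\EE[Q_n\Pi V(T)]=\Pi v_n\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}(ii)]
Here $\beta\ne0$ is constant. We prove the following claim: \emph{if $V$ solves \eqref{red} with a progressively measurable $f$ of a.s.\ finite energy, then $\Pi V(T)\ne0$ a.s.}

The claim gives the first assertion. It also gives the second. Indeed, if $f$ is switched off at the first zero of $V$, the resulting solution stays at zero afterwards. So $V$, and hence $Y$, a.s.\ has no zero in $[0,T]$.

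Switching $f$ off when its energy reaches a large level changes $V$ only on an event of small probability. We may thus assume that $\int_0^T|f|^2dt\le C$ a.s., and then $\sup_t\EE|V(t)|^2\le C$.

\emph{Step 1. Polynomial approximation on one step.} Fix $j$. Write $\tau=\tau_j$, $\eta=\eta_j$ and $w(s)=W(t_j+s)-W(t_j)$. Let $F_0=S(\tau)$ and, for $0<s_1<\dots<s_k<\tau$,
$$F_k(s_1,\dots,s_k)=S(\tau-s_k)\,\Pi\,S(s_k-s_{k-1})\,\Pi\cdots\Pi\,S(s_1).$$
Extend $F_k$ symmetrically to $(0,\tau)^k$. One of the $k+1$ time gaps is at least $\tau/(k+1)$, so
\begin{equation}\label{Fk}
\|F_k\|\le1,\qquad\|F_k\|_2\le C\big((k+1)/\tau\big)^{N/4}.
\end{equation}
Let $I_k$ denote the iterated It\^o integral with respect to $w$ over the ordered simplex, with values in the Hilbert--Schmidt operators. Put
$$\Phi_j=\sum_{k=0}^{j^2}\beta^kI_k(F_k).$$
Consider the solution of $dV=\A V\,dt+\beta\Pi V\,dW$ starting from $V_j$ at time $t_j$. By Picard iteration, its value at $t_{j+1}$ is $\sum_{k\ge0}\beta^kI_k(F_k)V_j$. It differs from $\Phi_jV_j$ by a term with second moment at most $C\sum_{k>j^2}(\beta^2\tau)^k\le Cj^{-40j}$.

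Now let
$$H(t)=S(t-t_j)(I-\chi)V(t_j)+\int_{t_j}^tS(t-s)f(s)\,ds .$$
Then $V-H$ starts from $V_j$ and solves the same homogeneous equation with the additional source $\beta\Pi H\,dW$. By \eqref{far}, $\EE|\Pi H(t)|^2\le Cj^{-40j}$ on $[t_j,t_{j+1}]$. The energy estimate and \eqref{far} yield
\begin{equation}\label{onestep}
V_{j+1}=p_j+r_j,\qquad p_j=\chi S(\tau)(I-\chi)V(t_j)+\chi\Phi_jV_j,\qquad\EE|r_j|\le Cj^{-20j}.
\end{equation}

\emph{Step 2. The derivative in one Gaussian coordinate.} Let $\xi_j=w(\eta)/\sqrt\eta$. Let $\mathcal G_j$ be generated by $\F_{t_j}$, by the process $w(s)-\xi_j\min(s,\eta)/\sqrt\eta$ on $[0,\tau]$, and by the increments of $W$ after $t_{j+1}$. Then $\xi_j$ is a standard Gaussian variable independent of $\mathcal G_j$.

A Wiener integral of order $k$ is a polynomial of degree at most $k$ in $\xi_j$, with $\mathcal G_j$-measurable coefficients. The derivative of this polynomial is the Malliavin derivative in the direction $\eta^{-1/2}\chi_{(0,\eta)}$; see \cite[Sections 1.1 and 1.2]{Nu}. So $p_j$ is such a polynomial, of degree at most $j^2$, and
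\begin{equation}\label{deriv}
\partial_{\xi_j}p_j=\beta\sqrt\eta\,\chi K_jV_j,\qquad K_j=\sum_{k=0}^{j^2-1}\beta^kI_k(\bar F_k),\qquad\bar F_k=\frac1\eta\int_0^\eta F_{k+1}(s,\cdot)\,ds .
\end{equation}
The operator $K_j$ depends only on the increments of $W$ in $[t_j,t_{j+1}]$. We claim that
\begin{equation}\label{Kj}
K_j=\mu_jS(\tau_j)\Pi+\Theta_j,\qquad\mu_j=1+\beta w(\tau),\qquad\EE\|\Theta_j\|^2\le C\tau_j^{4/3}.
\end{equation}

The commutator bound in Lemma \ref{semi} gives
$$\|\bar F_0-S(\tau)\Pi\|\le C\tau^{3/4},\qquad\|\bar F_1-S(\tau)\Pi\|\le C\tau^{1/4}.$$
Take $p=6(N+1)$. From \eqref{Fk} and the inequality $\|\cdot\|_p\le\|\cdot\|^{1-2/p}\|\cdot\|_2^{2/p}$, we obtain
$$\|\bar F_1-S(\tau)\Pi\|_p\le C\tau^{1/6},\qquad\|\bar F_k\|_p\le C(k+2)\tau^{-1/12}.$$
The Schatten class of order $p\ge2$ is $2$-uniformly smooth \cite{BCL}. Hence It\^o integrals with values in it satisfy $\EE\|\int g\,dw\|_p^2\le C_p\,\EE\int\|g\|_p^2\,ds$; see \cite{NVW}. Iterating this bound and using $\|\cdot\|\le\|\cdot\|_p$, we get
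$$(\EE\|\Theta_j\|^2)^{1/2}\le C\tau^{3/4}+C\tau^{1/2+1/6}+C\sum_{k\ge2}(C\tau)^{k/2}(k+2)\tau^{-1/12}\le C\tau^{2/3}.$$
This proves \eqref{Kj}.

\emph{Step 3. Seminorms determined by the future noise.} Define backward in $j$
\begin{align*}
\cN_n(v)&=16^{n-j_0}|\Pi v|,\\
\cN_j(v)^2&=\inf_{e\in\LL}\Big\{16^{2(j-j_0)}|e|^2+\cN_{j+1}\big(\chi K_j(v+e)\big)^2\Big\}.
\end{align*}
Each $\cN_j$ is a quotient of a Hilbertian seminorm, hence is Hilbertian. The infimum may be restricted to a countable dense set, so $\cN_j$ is measurable with respect to the increments of $W$ after $t_j$. The choices $e=-v$ and $e=0$ give
\begin{equation}\label{Nj}
\cN_j(v)\le16^{j-j_0}|v|,\qquad\cN_j(v)\le\cN_{j+1}(\chi K_jv).
\end{equation}

Let $\Omega_1$ be the event that all $\mu_j$ lie in $[\frac12,\frac32]$ and $\sum_j\|\Theta_j\|^2\le\delta^2$. By \eqref{Kj} and Markov's inequality, $\PP(\Omega_1^c)\le C\sum_{j\ge j_0}j^{-4/3}$. On $\Omega_1$ we have
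\begin{equation}\label{start}
\cN_{j_0}(V_{j_0})\ge\delta .
\end{equation}
Otherwise there would be vectors $e_j$ such that the sequence $v_{j_0}=V_{j_0}$, $v_{j+1}=\chi K_j(v_j+e_j)$ satisfies
$$|e_j|\le\delta\,16^{j_0-j},\qquad|\Pi v_n|<\delta\,16^{j_0-n}.$$
Since $\|K_j\|\le2$ on $\Omega_1$, this contradicts Lemma \ref{convex}.

\emph{Step 4. Conclusion.} The seminorm $\cN_{j+1}$ is $\mathcal G_j$-measurable. Apply Lemma \ref{poly} conditionally on $\mathcal G_j$, with $k=j^2$ and $R=j^6$. For large $j_0$ we have $|\beta|\sqrt{\eta_j}\ge j^{-2}$. By \eqref{deriv} and \eqref{Nj}, outside an event of probability at most $2j^{-2}$,
$$\cN_{j+1}(p_j)\ge j^{-8}\cN_{j+1}(\chi K_jV_j)\ge j^{-8}\cN_j(V_j).$$
With \eqref{onestep} and \eqref{Nj}, this gives
$$\cN_{j+1}(V_{j+1})\ge j^{-8}\cN_j(V_j)-16^{j+1-j_0}|r_j| .$$
Suppose that these inequalities hold for all $j$ and that $\Omega_1$ occurs. Multiply the $j$th inequality by $\prod_{i=j_0}^ji^8\le j^{8j}$ and add. For $j_0\ge16$, \eqref{start} yields
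$$\Big(\prod_{i=j_0}^{n-1}i^8\Big)16^{n-j_0}|\Pi V(T)|\ge\delta-\sum_{j=j_0}^{n-1}j^{9j}|r_j| .$$
By \eqref{onestep}, the last sum has expectation at most $C\sum_{j\ge j_0}j^{-11j}$. Therefore
$$\PP(\Pi V(T)=0)\le C\sum_{j\ge j_0}\big(j^{-4/3}+j^{-2}+j^{-11j}\big).$$
The left side does not depend on $j_0$. Letting $j_0\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). For each $i$, the set $G_0$ contains a cone with vertex on $\Gamma_i$. Parametrize its axis by the distance $s$ to the vertex. Then $B(x_i(s),cs)\subset G_0$ and $\dist(x_i(s),\Gamma)\le s$ for small $s$. So (C) holds, and Theorem \ref{pos} gives (ii). Statement (ii) implies (iii), by taking constants with $a_2\ne b_2$. If (i) fails, Theorem \ref{neg}(i), applied to an untouched component, shows that (iii) fails.
\end{proof}

\section{Conclusion}\label{s6}

On analytic domains, and for control regions with the cone property, contact with every boundary component is exactly the condition under which one drift control handles all uniformly analytic coefficients in \eqref{sys}. In particular, the equality of the two noise coefficients in \cite{BEMO} cannot be dropped for interior control regions. The following questions are not settled here.
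\begin{itemize}
\item Is contact still sufficient for unequal constant noises when $\Gamma$ is smooth but not analytic?
\item How thin can $G_0$ be near the boundary? We do not claim that the range $\gamma<1/2$ in (C) is optimal.
\item Does the pathwise conclusion of Theorem \ref{neg}(ii) hold when $\beta$ is an adapted process bounded away from zero? Our proof uses the independence of the operators $K_j$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AN} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, \emph{Comm. Pure Appl. Math.} 20 (1967), 207--229.
\bibitem{AC} J. Aguilar and J. M. Combes, A class of analytic perturbations for one-body Schr\"odinger Hamiltonians, \emph{Comm. Math. Phys.} 22 (1971), 269--279.
\bibitem{An} S. Angenent, Nonlinear analytic semiflows, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.
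\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.
\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou and L. Maniar, Null controllability for stochastic parabolic equations with dynamic boundary conditions, \emph{J. Dyn. Control Syst.} 29 (2023), 1727--1756.
\bibitem{BEMO} S. Boulite, A. Elgrou, L. Maniar and O. Oukdach, Controllability for forward stochastic heat equations with dynamic boundary conditions without extra forces, arXiv:2312.15537 (2023).
\bibitem{DM} K. Du and Q. Meng, A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\R^d$, \emph{Stochastic Process. Appl.} 120 (2010), 1996--2015.
\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791 (2026).
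\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337 (2026).
\bibitem{LWu} Y. Liu and W. Wu, Null and approximate controllability of stochastic parabolic equations from measurable space--time sets, arXiv:2611.40695 (2026).
\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.
\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937 (2026).
\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.
\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407. Statements are numbered as in arXiv:1311.0761.
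\bibitem{MR} A. M. M\'arquez-Dur\'an and J. Real, Some results on nonlinear backward stochastic evolution equations, \emph{Stochastic Anal. Appl.} 22 (2004), 1273--1293.
\bibitem{MM} R. Mazzeo and R. B. Melrose, Pseudodifferential operators on manifolds with fibred boundaries, \emph{Asian J. Math.} 2 (1998), 833--866.
\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.
\bibitem{MN} C. B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 10 (1957), 271--290.
\bibitem{NVW} J. van Neerven, M. Veraar and L. Weis, Stochastic integration in Banach spaces -- a survey, in \emph{Stochastic Analysis: A Series of Lectures}, Progr. Probab. 68, Birkh\"auser, 2015, 297--332.
\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
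\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.
\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.
\end{thebibliography}

\end{document}
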